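\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\X}{\mathcal{X}}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\tr}{tr}

\title{Sigmoid Network Sieve Estimators Are Not Minimax\\ on Barron's Class under the Standard Growth Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Least squares over a sieve of networks with one hidden layer is known to estimate a $d$-variate function with a finite first Fourier moment with squared error of order at most $(n/\log n)^{-(d+1)/(2d+1)}$. We ask whether this is the real rate of the estimator. We consider logistic units, Gaussian errors, and covariates drawn from a density bounded away from zero and infinity on a cube. For every width $r$, output weight bound $V\ge4$ and inner weight bound $M\ge1$ with $rV^2\le n$, we show that the worst-case in-sample risk equals
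\[
n^{-1}\min\bigl\{r,\,(nV^2)^{d/(2d+1)},\,M^d\bigr\}+r^{-1-1/d}+M^{-2}
\]
up to logarithmic factors. Moreover, at one explicit regression function no tuning in this range, even one chosen by an oracle, improves the exponent $(d+1)/(2d+1)$, although the exponent $(d+2)/(2d+2)$ is attainable on the class. This failure persists for all widths and $4\le V\le\exp(n^{o(1)})$ if the loss is the larger of the in-sample and the integrated error. The main tool is a lower bound of order $(r\log V)^{-1-1/d}$ on the squared approximation error, valid when $V\ge3$ and $(\log V)^{d-1}\le r$. It shows that Makovoz's exponent is sharp on Barron's class for polynomially bounded output weights.

\medskip
\noindent\emph{Keywords:} Sieve estimation, Barron class, lower bounds, Radon transform.
\end{abstract}

\section{Introduction}

A standard argument for using neural networks in regression comes from \citet{barron93,barron94}. If the regression function has a finite first Fourier moment, a sigmoid network with one hidden layer estimates it with squared error about $n^{-1/2}$ in every dimension. Later work improved this rate, and the improved rate underlies the theory of inference with network sieves \citep{chenshen,chenwhite,horel}. These results are upper bounds. They do not say how the risk really depends on the size of the network, or whether a better tuning would give a faster rate. This paper answers both questions for the sieve studied by \citet{shen}.

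Consider the regression model
\[
y_i=f_0(x_i)+\epsilon_i,\qquad i=1,\ldots,n.
\]
The dimension $d\ge1$ is fixed, and all statistical statements assume the following.
\begin{itemize}
\item[(A1)] The $x_i$ are i.i.d.\ with a law $P$ on $\X=[-1,1]^d$ whose density lies between two positive constants.
\item[(A2)] The $\epsilon_i$ are i.i.d.\ centered Gaussian with a fixed positive variance, and are independent of the $x_i$.
\end{itemize}
Barron's class $\B$ consists of the real functions
\[
f(x)=\int e^{i\omega^Tx}\,d\mu(\omega),\qquad \int\max(\|\omega\|_1,1)\,d|\mu|(\omega)\le1 .
\]
With $\sigma(v)=1/(1+e^{-v})$, the sieve is
\begin{equation}\label{eq:sieve}
\F(r,V,M)=\Bigl\{\alpha_0+\sum_{j=1}^r\alpha_j\sigma(\gamma_j^Tx+\gamma_{0,j}):\ \sum_{j=0}^r|\alpha_j|\le V,\ \max_j\sum_{i=0}^d|\gamma_{i,j}|\le M\Bigr\}.
\end{equation}
We call $(r,V,M)$ a \emph{tuning}. Here $r\ge1$, and $r=\infty$ or $M=\infty$ removes the corresponding restriction. Let $\Q_n(f)=n^{-1}\sum_i(y_i-f(x_i))^2$. A \emph{sieve estimator} is any $\hat f\in\F(r,V,M)$ with
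\begin{equation}\label{eq:est}
\Q_n(\hat f)\le\inf_{f\in\F(r,V,M)}\Q_n(f)+1/n .
\end{equation}
As in \citet{shen}, the main loss is $\|\hat f-f_0\|_n^2$, where $\|g\|_n^2=n^{-1}\sum_ig(x_i)^2$.

Consistency of such estimators goes back to \citet{white}. \citet{shen} prove it when $rV^2\log(rV)=o(n)$. Our growth condition $rV^2\le n$ is slightly weaker. They also combine the approximation theorem of \citet{makovoz} with an entropy bound to recover the rate of \citet{chenshen} on $\B$. Up to a logarithm, this rate for the squared error is
\[
\rho_n=n^{-(d+1)/(2d+1)} .
\]

The available lower bounds do not match $\rho_n$. Makovoz's squared approximation error is $r^{-1-1/d}$. \citet{sx24} proved that this exponent is sharp on the closed convex hull of the signed threshold units, but that class is much larger than $\B$. On $\B$ itself, counting arguments give only the exponent $1+2/d$ \citep{barron92}. They cannot give more, because cosine networks attain that exponent \citep{sx22}. Information-theoretic bounds for such classes \citep{yangbarron,klusowski,mayang} apply to all estimators at once, so they cannot detect a weakness of a particular sieve. In fact the squared error
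\begin{equation}\label{eq:bench}
(n/\log n)^{-(d+2)/(2d+2)}
\end{equation}
is attainable uniformly on $\B$ (Proposition~\ref{prop:bench}), and it is smaller than $\rho_n$ by a power of $n$.

We show that the sigmoid sieve does not reach \eqref{eq:bench}. For $V\ge4$, $M\ge1$ and $rV^2\le n$, Theorem~\ref{thm:rate} determines its worst-case risk up to logarithms. Theorem~\ref{thm:oracle} gives a single $f_*\in\B$ at which all these tunings simultaneously have error at least $\rho_n$, again up to logarithms. The obstruction is a function that oscillates at frequency $W$ along a tube of radius $1/W$. It has only about $W^{d-1}$ significant Fourier coefficients, yet a network with polynomially bounded output weights needs about $W^d/\log W$ units to approximate it. When $W$ is slightly larger than $n^{1/(2d+1)}$, a sieve rich enough for this task also fits too much noise.

Section 2 proves the approximation lower bound, and Section 3 transfers it to the empirical norm. Section 4 bounds the estimation error from both sides. The rates of convergence are established in Section 5. Standard upper bounds are collected in the Appendix.

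\emph{Notations}: Positive constants $c,C$, and those implied by $\lesssim$, $\gtrsim$ and $\asymp$, depend only on $d$ and on the constants in (A1) and (A2). The sample size is assumed to exceed such a constant. We write $\|\cdot\|_2$ for the Lebesgue $L^2(\X)$ norm, $P_n$ for the empirical law of the covariates, and $\langle\epsilon,g\rangle_n=n^{-1}\sum_i\epsilon_ig(x_i)$. The logarithm of the $u$-covering number of $\mathcal G$ in $\|\cdot\|_n$ is $H(u,\mathcal G)$, and $\sinc v=(\sin v)/v$. The spectrum of a function is the support of its Fourier transform. If $g$ has spectrum in $[-B,B]$, Bernstein's inequality states that $\|g'\|_{L^p(\R)}\le B\|g\|_{L^p(\R)}$ for $1\le p\le\infty$.

\section{Approximation Error}

Write $x=(z,t)$ with $z\in\R^{d-1}$ and $t\in\R$. We label the hyperplane $\{t-a^Tz=s\}$ by $u=(a,s)\in\R^d$. When $d=1$, the variables $z$ and $a$ are absent. Put $b=1/(8d)$ and, for $W\ge1$,
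\begin{equation}\label{eq:needle}
f_W(x)=\frac{\sin(Wt)}{2W}\prod_{i=1}^{d-1}\sinc(bWz_i),\qquad g_W(x)=\frac{\sin(Wt)}{2W}.
\end{equation}
The function $f_W$ is the average of $(2W)^{-1}\sin(W(t-a^Tz))$ over $a\in[-b,b]^{d-1}$. Hence $f_W,g_W\in\B$. Also $\|f_W\|_2^2\lesssim W^{-d-1}$.

Given a network, we construct a test function that is almost orthogonal to each of its units but not to $f_W$. The construction takes place in the space of hyperplanes. The first step is a bounded multiplier with prescribed zeros. It requires no separation between the zeros, which matters because nearby units with large weights can cancel. The multiplier is a normalized reproducing kernel. Related dimension counts underlie pointwise inequalities for exponential sums \citep[see][]{borwein}.

\begin{lemma}\label{lem:mult}
Let $u_1,\ldots,u_r\in\R^d$, let $K\ge0$ be an integer, and let $W>0$. There is a trigonometric polynomial $q$ with spectrum in $[-W/8,W/8]^d$ such that $0\le q\le1$, $\partial_s^lq(u_j)=0$ for all $0\le l<K$ and $j\le r$, and
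\[
\int_{[-\pi,\pi]^d}(1-q)\le(16\pi)^d\,\frac{rK}{W^d}.
\]
\end{lemma}

\begin{proof}
Let $T$ be the span of $e^{ik^Tu}$, $k\in\{0,\ldots,\lfloor W/8\rfloor\}^d$, with the inner product given by the uniform probability on $[-\pi,\pi]^d$. Its dimension $N$ is at least $(W/8)^d$. Every orthonormal basis of $T$ satisfies $\sum_{i\le N}|e_i(u)|^2=N$ for all $u$, because the exponential basis does.

The conditions $\partial_s^le(u_j)=0$ define a subspace of dimension $N'\ge N-rK$. Choose an orthonormal basis whose first $N'$ elements span this subspace, and put $q=N^{-1}\sum_{i\le N'}|e_i|^2$. The spectrum, range and zeros of $q$ are as claimed. The mean of $1-q$ is $1-N'/N\le rK/N$.
\end{proof}

The second step is the filtered backprojection of tomography.

\begin{lemma}\label{lem:test}
Let $W$ exceed a constant depending on $d$. Let $q$ be a trigonometric polynomial with spectrum in $[-W/8,W/8]^d$ and $0\le q\le1$. There is a real $\varphi\in L^1(\R^d)$ with the following properties.
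\begin{itemize}
\item[(i)] $\|\varphi\|_2\lesssim W^{(d+1)/2}$, $\|\varphi\|_\infty\lesssim W^d$ and $\int_{\R^d\setminus\X}|\varphi|\lesssim e^{-cW}$.
\item[(ii)] $\int_\R\varphi(z,t)e^{i\xi t}\,dt=0$ for every $z$ whenever $|\xi|\notin[3W/4,5W/4]$.
\item[(iii)] $-\int_{\R^d}f_W\varphi\gtrsim\int_{[-b,b]^d}q$.
\item[(iv)] If $K\ge0$ and $\partial_s^lq(a,s_0)=0$ for $0\le l<K$, then for every real $\gamma\ne0$,
\[
\Bigl|\int_{\R^d}\sigma\bigl(\gamma(t-a^Tz-s_0)\bigr)\varphi(z,t)\,dz\,dt\Bigr|\lesssim\exp\Bigl(-K-\frac{W}{4|\gamma|}\Bigr).
\]
\end{itemize}
\end{lemma}

\begin{proof}
We construct a complex $\varphi$ with these properties, for which the integral in (iii) is real. Its real part then proves the lemma.

\emph{A cutoff.} Let $N=\lfloor bW/64\rfloor$, and let $k$ be the probability density proportional to $\sinc^{2N}(4v/b)$. Its spectrum lies in $[-W/8,W/8]$, and its normalizing constant is $O(\sqrt N)$. For $|v|\ge b$ and $0\le l\le d$, the product rule gives
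\[
|k^{(l)}(v)|\lesssim N^{d+1/2}\bigl(b/(4|v|)\bigr)^{2N-d}.
\]
Put $\chi_0=1_{[-2b,2b]}*k$. Then $0\le\chi_0\le1$, $\int\chi_0=4b$, and $\chi_0\ge1/2$ on $[-b,b]$. For $0\le l\le d$,
\begin{equation}\label{eq:cut}
\int|\chi_0^{(l)}|\lesssim W^l,\qquad \int_{|v|\ge3b}|\chi_0^{(l)}|\lesssim e^{-cW}.
\end{equation}

\emph{The test function.} Let $\chi(u)=\prod_{i=1}^d\chi_0(u_i)$ and write
\[
\Psi(a,s):=e^{iWs}\chi(a,s)q(a,s)=\int e^{i(\eta^Ta+\xi s)}G(\eta,\xi)\,d\eta\,d\xi .
\]
The function $G$ vanishes unless $\|\eta\|_\infty\le W/4$ and $3W/4\le\xi\le5W/4$. Since $\Psi$ and its derivatives up to order $d$ decay at a high polynomial rate, the integrals below converge absolutely. Define
\begin{equation}\label{eq:phi}
\varphi(z,t)=i\int\xi^de^{i\xi t}G(\xi z,\xi)\,d\xi=(2\pi i)^{1-d}\int(\partial_s^d\Psi)(a,t-a^Tz)\,da .
\end{equation}
The two expressions agree because they have the same Fourier transform in $t$.

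The first expression gives (ii), and shows that $\varphi=0$ when $\|z\|_\infty>1/3$. Plancherel's theorem and the substitution $\eta=\xi z$ give
\[
\int_{\R^d}|\varphi|^2=2\pi\int\xi^{d+1}|G(\eta,\xi)|^2\,d\eta\,d\xi\lesssim W^{d+1}\int|\Psi|^2\lesssim W^{d+1}.
\]
By Bernstein's inequality, $|\partial_s^d\Psi(a,s)|\le(5W/4)^d\prod_{i<d}\chi_0(a_i)$. The second expression in \eqref{eq:phi} therefore gives $\|\varphi\|_\infty\lesssim W^d$. If $\|z\|_\infty\le1$ and $|t|>1$, then $(a,t-a^Tz)\notin[-3b,3b]^d$ for every $a$, because $3bd<1$. By \eqref{eq:cut}, the product rule and Bernstein's inequality for $e^{iWs}q$,
\[
\int_{\R^d\setminus\X}|\varphi|\lesssim\int_{\R^d\setminus[-3b,3b]^d}|\partial_s^d\Psi|\lesssim W^de^{-cW}.
\]
This proves (i), with a smaller $c$.

\emph{Ridge functions.} The substitution $\eta=\xi z$ in \eqref{eq:phi} also shows that $\int\varphi(z,a^Tz+s)\,dz=\partial_s\Psi(a,s)$. Thus, for every bounded measurable $p$ and every $a$,
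\begin{equation}\label{eq:ridge}
\int_{\R^d}p(t-a^Tz)\varphi(z,t)\,dz\,dt=\int p(s)\,\partial_s\Psi(a,s)\,ds .
\end{equation}
Take $p(s)=\sin(Ws)/(2W)$ and integrate by parts. Since $\int e^{iWs}\Psi(a,s)\,ds=0$, the right side equals $-\frac14\int\chi(a,s)q(a,s)\,ds$. Averaging over $a\in[-b,b]^{d-1}$ proves (iii), because $\chi\ge2^{-d}$ on $[-b,b]^d$.

\emph{Sigmoid units.} Put $\tau=1/|\gamma|$, and let $Z$ have distribution function $\sigma$. By \eqref{eq:ridge} and integration by parts, the integral in (iv) equals $\pm\E\Psi(a,s_0+\tau Z)$. The characteristic function of $Z$ is $\Phi(v)=\pi v/\sinh(\pi v)$, which is analytic for $\operatorname{Re}v>0$. Since $|\sinh v|\ge|\sinh(\operatorname{Re}v)|$, every complex $\zeta$ with $|\zeta|\le0.9W$ satisfies
\[
|\Phi(\tau(W+\zeta))|\le\frac{1.9\pi\tau W}{\sinh(0.1\pi\tau W)}\lesssim e^{-\tau W/4}.
\]
By Cauchy's estimates, $\Phi(\tau(W+\zeta))=\sum_{l\ge0}\beta_l(\zeta/W)^l$ with $|\beta_l|\lesssim e^{-\tau W/4}(10/9)^l$. The function $F(s)=\chi(a,s)q(a,s)$ has spectrum in $[-W/4,W/4]$, where this series converges uniformly. Fourier inversion gives
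\[
\E\Psi(a,s_0+\tau Z)=e^{iWs_0}\sum_{l\ge0}\beta_l(iW)^{-l}F^{(l)}(s_0).
\]
Here $F^{(l)}(s_0)=0$ for $l<K$, and $|F^{(l)}|\le(W/4)^l$ for all $l$. The modulus of the sum is therefore at most $Ce^{-\tau W/4}\sum_{l\ge K}(10/36)^l$. Since $10/36<1/e$, this proves (iv).
\end{proof}

To obtain one regression function that works for every $n$, we allow other frequencies to be present. Let $\mathcal E_W$ be the set of functions on $\R^d$ that are bounded by $1$ and are uniformly convergent sums $\sum_lp_l(z)\sin(W_lt)$, with $p_l$ bounded and continuous, $W_l>0$ and $W_l\notin[3W/4,5W/4]$.

\begin{lemma}\label{lem:sep}
There is $c_1\in(0,1)$, depending only on $d$, with the following property. Let $0<A\le1$, put $L=\log((V+3)/A)$, and suppose that $L\le c_1W$. Let $f\in\F(r,V,M)$.
\begin{itemize}
\item[(1)] Suppose that $f_0-Af_W\in\mathcal E_W$ and that at least one of the conditions
\[
\text{(a) } rL\le c_1W^d,\qquad\text{(b) } ML\le c_1W,\qquad\text{(c) } V\le c_1A
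\]
holds. Then $\int_\X(f-f_0)\varphi\gtrsim A$ for some $\varphi$ with $\|\varphi\|_2\lesssim W^{(d+1)/2}$ and $\|\varphi\|_\infty\lesssim W^d$. In particular, $\|f-f_0\|_2^2\gtrsim A^2W^{-d-1}$.
\item[(2)] Suppose that $f_0-Ag_W\in\mathcal E_W$ and that (b) holds. Then $\int_\X(f-f_0)\varphi\gtrsim A$ for some $\varphi$ with $\|\varphi\|_\infty\lesssim W$. In particular, $\|f-f_0\|_2^2\gtrsim A^2W^{-2}$.
\end{itemize}
\end{lemma}

\begin{proof}
Note that $L\ge1$, $W\ge1/c_1$ and $V+3=Ae^L$. Each unit of $f$ that depends on $t$ has the form $\sigma(\gamma(t-a_j^Tz-s_j))$ with $0<|\gamma|\le M$. In case (a), take $q$ from Lemma~\ref{lem:mult} with $u_j=(a_j,s_j)$ and $K=\lceil L+C_0\rceil$, where $C_0$ is chosen below. In cases (b) and (c), take $q=1$ and $K=0$. Let $\varphi$ be given by Lemma~\ref{lem:test}.

If $c_1(C_0+2)$ is small, then $\int_{[-b,b]^d}q\ge(2b)^d/2$. By (ii) and (iii), $-\int_{\R^d}f_0\varphi\ge c_0A$, where $c_0>0$ does not depend on $C_0$ or $c_1$. By (ii), the constant term of $f$ and the units that do not depend on $t$ are orthogonal to $\varphi$. By (iv), $|\int_{\R^d}f\varphi|$ is at most
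\[
CAe^{-C_0},\qquad CAe^{L-L/(4c_1)},\qquad Cc_1A
\]
in cases (a), (b) and (c) respectively. By (i), replacing $\R^d$ by $\X$ changes $\int(f-f_0)\varphi$ by at most $CAe^{L-cW}$. Choosing first $C_0$ large and then $c_1$ small gives $\int_\X(f-f_0)\varphi\ge c_0A/2$. The Cauchy--Schwarz inequality completes (1).

In case (b), $\varphi$ does not depend on $f$, and the bound $M$ was used only for the slopes in $t$. For (2), take the function $\varphi(t)$ constructed for $d=1$, where $f_W=g_W$. Apply the argument above to $f(z,\cdot)-f_0(z,\cdot)$ for each $z$, and integrate over $z$.
\end{proof}

We can now state the approximation theorem.

\begin{thm}\label{thm:approx}
Let $r\ge1$, $V\ge3$ and $1\le M\le\infty$, and put $L=\log(V+3)$. Then
\[
\min\bigl\{(rL)^{-1-1/d},L^{-d-1}\bigr\}+(ML)^{-2}\ \lesssim\ \sup_{f_0\in\B}\ \inf_{f\in\F(r,V,M)}\|f-f_0\|_2^2\ \lesssim\ r^{-1-1/d}+M^{-2}.
\]
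The minimum equals $(rL)^{-1-1/d}$ when $L^{d-1}\le r$.
\end{thm}

\begin{proof}
Apply Lemma~\ref{lem:sep} with $A=1$. In part (1) take $f_0=f_W$ with $W=\max\{(rL/c_1)^{1/d},L/c_1\}$. In part (2) take $f_0=g_W$ with $W=ML/c_1$. The upper bound is Proposition~\ref{prop:mak}.
\end{proof}

\begin{remark}
For fixed $V\ge3$ the two sides have the same order, so Makovoz's bound is exact on $\B$. With $M=\infty$, his exponent remains exact whenever $V\ge3$ and $\log V=r^{o(1)}$. A logistic network can match the error $r^{-1-2/d}$ of cosine networks only if $\log V\gtrsim r^{1/(d+1)}$.
\end{remark}

\section{The Empirical Norm}

A network with steep units can be large on a set that contains no observation. A lower bound in $\|\cdot\|_2$ therefore does not automatically hold in $\|\cdot\|_n$. The next lemma shows that the unobserved part is small in $L^1$, which is enough for our test functions. Its proof sparsifies the network at each level, as in the margin bounds of \citet{schapire}.

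\begin{lemma}\label{lem:transfer}
Fix $f_0\in\B$. With probability at least $1-1/n$, the following holds for all $(r,V)$ with $rV^2\le n$, all $f\in\F(r,V,\infty)$ and all bounded $\varphi$:
\[
\int_\X|f-f_0|\,|\varphi|\lesssim\|f-f_0\|_n\|\varphi\|_2+\frac{\log^{3/2}n}{\sqrt n}\,\|\varphi\|_\infty .
\]
\end{lemma}

\begin{proof}
Let $\mathcal N_k$ be the class of networks with $k$ units, unrestricted weights, and the rounded activation $\bar\sigma=n^{-2}\lfloor n^2\sigma\rfloor$. Let $\mathcal A_k$ consist of the sets $\{|\tilde f-f_0|>\lambda\}$ with $\tilde f\in\mathcal N_k$ and $\lambda>0$.

On $2n$ points, the values of one rounded unit are determined by the signs of at most $2n^3$ affine functions of its $d+1$ parameters. There are thus at most $(Cn^3)^{d+1}$ possibilities for each unit. Given these values, the trace of a set in $\mathcal A_k$ is determined by the signs of $4n$ affine functions of $(\alpha,\lambda)\in\R^{k+2}$. Hence $\mathcal A_k$ has at most $S_k\le n^{Ck}$ traces on $2n$ points.

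Vapnik's inequality \citep{anthony} states that, with probability at least $1-4S_ke^{-nv^2/4}$, every $E\in\mathcal A_k$ satisfies $P(E)-P_n(E)\le v\sqrt{P(E)}$. By a union bound over $k$, with probability at least $1-1/n$,
\begin{equation}\label{eq:vc}
P(E)\le2P_n(E)+Ck\log n/n\qquad\text{for all }k\ge1\text{ and }E\in\mathcal A_k .
\end{equation}
We work on this event.

Put $g=f-f_0$. For $\lambda\ge1/n$ let
\[
k(\lambda)=\min\bigl\{r,\lceil2V^2\lambda^{-2}\log(2n)\rceil\bigr\}.
\]
There is a random $\tilde f\in\mathcal N_{k(\lambda)}$ such that, at each $x$, the event $|\tilde f(x)-f(x)|>2\lambda$ has probability at most $1/n$. If $k(\lambda)=r$, round the activations of $f$, which changes $f$ by at most $V/n^2\le\lambda$. Otherwise keep $\alpha_0$, draw $k(\lambda)$ units with probabilities proportional to $|\alpha_j|$, weight them so that the result is unbiased for $f$, and then round. The claim follows from Hoeffding's inequality.

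Apply \eqref{eq:vc} to $\{|\tilde f-f_0|>3\lambda\}$ and average over $\tilde f$. This gives
\[
P(|g|>5\lambda)\le2P_n(|g|>\lambda)+Ck(\lambda)\log n/n .
\]
Let $J=\{\lambda>0:P(|g|>5\lambda)\le4P_n(|g|>\lambda)\}$. Write $|g|/5=g_1+g_2$, where $g_1=\int_J1\{|g|>5\lambda\}\,d\lambda$ and $g_2$ is the same integral over $(0,\infty)\setminus J$. Then
\[
\int g_1^2\,dP\le2\int_J\lambda P(|g|>5\lambda)\,d\lambda\le4\|g\|_n^2 .
\]
If $\lambda\notin J$ and $\lambda\ge1/n$, then $P(|g|>5\lambda)\lesssim k(\lambda)\log n/n$. Since $|g|\le V+1$,
\[
\int g_2\,dP\lesssim\frac1n+\frac{\log n}{n}\int_{1/n}^{V+1}k(\lambda)\,d\lambda\lesssim\frac{\log n}{n}\bigl(1+V\sqrt{r\log n}\bigr)\lesssim\frac{\log^{3/2}n}{\sqrt n}.
\]
H\"older's inequality and (A1) complete the proof.
\end{proof}

Combining Lemmas~\ref{lem:sep} and~\ref{lem:transfer} gives the in-sample lower bound.

\begin{corollary}\label{cor:emp}
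Fix $f_0\in\B$. On the event of Lemma~\ref{lem:transfer}, the following hold for every tuning with $rV^2\le n$ and every $f\in\F(r,V,M)$.
\begin{itemize}
\item[(1)] Under the assumptions of Lemma~\ref{lem:sep}(1), if $W^d\le A\sqrt n/\log^2n$, then $\|f-f_0\|_n^2\gtrsim A^2W^{-d-1}$.
\item[(2)] Under the assumptions of Lemma~\ref{lem:sep}(2), if $W\le A\sqrt n/\log^2n$, then $\|f-f_0\|_n^2\gtrsim A^2W^{-2}$.
\end{itemize}
\end{corollary}

\section{Estimation Error}

The preceding bounds say nothing against a large sieve. We now show that a large sieve overfits. Its effective dimension is
\begin{equation}\label{eq:D}
D=D(r,V,M)=\min\bigl\{r,\ (nV^2)^{d/(2d+1)},\ M^d,\ n/\log n\bigr\}.
\end{equation}
The last entry can be dropped when $rV^2\le n$. Throughout this section, $\Lambda\ge\log n$ is a given number and $\Delta=\sqrt{D/n}$. We first bound the correlation of a network with the noise.

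\begin{lemma}\label{lem:noise}
Fix $f_0\in\B$, and let $w(v)=v^{1/(d+1)}+v$. With probability at least $1-Cn^{-2}$, for all tunings with $V\le e^\Lambda$ and $D\ge1$, and all $f\in\F(r,V,M)$,
\[
\langle\epsilon,f-f_0\rangle_n\lesssim\Lambda^{(d+1)/2}\Delta^2\,w\bigl(\|f-f_0\|_n/\Delta\bigr)+1/n .
\]
\end{lemma}

\begin{proof}
Rounding $D$ up to a power of two changes the bound only by a constant factor. For such a $D\le n$, let $\mathcal G_D$ be the union of the sieves with $V\le e^\Lambda$ and effective dimension at most $D$. If $D<n/\log n$, then
\[
\mathcal G_D\subset\F(D,e^\Lambda,\infty)\cup\F\bigl(\infty,(D^{2+1/d}/n)^{1/2},\infty\bigr)\cup\F(\infty,e^\Lambda,D^{1/d}).
\]
Apply parts (i)--(iii) of Proposition~\ref{prop:ent} to these three classes. If $D\ge n/\log n$, apply part (iv) instead. In each case,
\[
H(u,\mathcal G_D)\lesssim\Lambda^{d+1}D\max(1,\Delta/u)^{2d/(d+1)},\qquad u>0 .
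\]

Condition on the covariates. Let $Y_\delta$ be the supremum of the positive part of $\langle\epsilon,f-f_0\rangle_n$ over $f\in\mathcal G_D$ with $\|f-f_0\|_n\le\delta$. Dudley's entropy integral gives $\E Y_\delta\lesssim\Lambda^{(d+1)/2}\Delta^2w(\delta/\Delta)$. By Gaussian concentration, $Y_\delta\le\E Y_\delta+C\delta\sqrt{\Lambda/n}$ outside an event of probability $e^{-10\Lambda}$.

Take a union bound over the $O(\Lambda^2)$ dyadic pairs $(D,\delta)$ with $1/n\le\delta\le4e^\Lambda$. For $\|f-f_0\|_n<1/n$, use the Cauchy--Schwarz inequality and the fact that $\|\epsilon\|_n\lesssim1$ with probability at least $1-e^{-cn}$.
\end{proof}

Next we exhibit networks that do correlate with the noise. They are built from a discrete ridgelet system \citep[cf.][]{candes,sx24}.

\begin{lemma}\label{lem:fit}
With probability at least $1-C/n$, for every power of two $W$ with $n^{1/5}\le W^d\le n/\log n$, there is
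\[
h\in\F\bigl(\lceil CW^d\rceil,\ C(W^{2d+1}/n)^{1/2},\ CW\bigr)\quad\text{with}\quad\langle\epsilon,h\rangle_n-\|h\|_n^2\gtrsim W^d/n .
\]
\end{lemma}

\begin{proof}
Let $\psi(v)=\sum_{l=0}^{d+1}(-1)^l\binom{d+1}{l}\sigma(v-l)$. This is a nonzero analytic function with $|\psi(v)|\lesssim e^{-|v|}$. Its Fourier transform satisfies
\[
|\hat\psi(\xi)|=\frac{\pi|1-e^{-i\xi}|^{d+1}}{|\sinh(\pi\xi)|}\lesssim\min\bigl(|\xi|^d,e^{-|\xi|}\bigr).
\]
For integer vectors $j=(j',j_d)\in[-bW,bW]^d$, put $\psi_j(x)=\psi(Wt-z^Tj'-j_d)$. The number $m$ of these functions satisfies $m\asymp W^d$. Moreover, $\int\psi_j^2\,dP\asymp1/W$ and $\sum_j\psi_j(x)^2\lesssim W^{d-1}$ for every $x$.

For real coefficients $\beta_j$, let $B_{j'}(\xi)=\sum_{j_d}\beta_je^{-i\xi j_d}$. We apply Plancherel's theorem in $t\in\R$. We then apply Parseval's identity in $z$, covering $[-1,1]^{d-1}$ by cubes of side $2\pi/|\xi|$. This gives
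\[
\Bigl\|\sum_j\beta_j\psi_j\Bigr\|_2^2\lesssim\frac1W\int|\hat\psi(\xi)|^2\bigl(1+|\xi|^{-1}\bigr)^{d-1}\sum_{j'}|B_{j'}(\xi)|^2\,d\xi\lesssim\frac1W\sum_j\beta_j^2 .
\]
The last step holds because the weight is $O(e^{-|\xi|})$ and each $B_{j'}$ is $2\pi$-periodic. So the Gram matrix of the $\psi_j$ in $L^2(P)$ has operator norm $O(1/W)$.

Let $\Gamma_n$ be their Gram matrix in $L^2(P_n)$. We use the matrix Chernoff inequality \citep{tropp}: a sum of independent positive semidefinite $m\times m$ matrices of norm at most $R$, whose mean has norm at most $\mu$, has norm at least $K\mu$ with probability at most $m(e/K)^{K\mu/R}$, for $K\ge e$. For $n\Gamma_n$ we can take $\mu\asymp n/W$ and $R\asymp W^{d-1}$, so that $\mu/R\gtrsim\log n$. Together with Hoeffding's inequality for the trace, this shows that
\[
\|\Gamma_n\|\le C_2/W,\qquad\tr\Gamma_n\asymp W^{d-1}
\]
with probability at least $1-Cn^{-2}$.

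Condition on such a design, and put $S=\sum_j\langle\epsilon,\psi_j\rangle_n^2$. This is the squared length of a Gaussian vector with covariance proportional to $\Gamma_n/n$. Hence $S\asymp W^{d-1}/n$ with probability at least $1-Ce^{-cW^d}$. Define
\[
h=\frac{W}{2C_2}\sum_j\langle\epsilon,\psi_j\rangle_n\psi_j .
\]
Then $\langle\epsilon,h\rangle_n-\|h\|_n^2\ge WS/(4C_2)\gtrsim W^d/n$. The network $h$ has at most $(d+2)m$ units, and its inner weights are $O(W)$. Its output weights have $\ell_1$ norm at most $CW\sqrt{mS}\lesssim(W^{2d+1}/n)^{1/2}$. A union bound over $W$ completes the proof.
\end{proof}

A sieve estimator must reduce the criterion by at least as much as $h$ does, and Lemma~\ref{lem:noise} shows that it cannot do so while staying close to $f_0$. This kind of comparison is familiar from convex least squares \citep{chatterjee}. Here it does not require convexity.

\begin{prop}\label{prop:over}
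Fix $f_0\in\B$ and a nonrandom $\bar f\in\F(\bar r,\bar V,\bar M)$, where $\bar f=0$ with $\bar r=\bar V=\bar M=0$ is allowed. There is a constant $c_2>0$ such that the following holds with probability at least $1-C/n$. For every tuning with
\[
r\ge2\bar r,\quad\tfrac43\bar V\le V\le e^\Lambda,\quad M\ge\bar M,\quad D\ge n^{1/4},\quad\|\bar f-f_0\|_n^2\le c_2D/n,
\]
every sieve estimator satisfies $\|\hat f-f_0\|_n^2\gtrsim\Lambda^{-(d+1)^2}D/n$.
\end{prop}

\begin{proof}
Work on the events of Lemmas~\ref{lem:noise} and~\ref{lem:fit}. We may also assume that
\begin{equation}\label{eq:fixed}
2|\langle\epsilon,\bar f-f_0\rangle_n|\le\|\bar f-f_0\|_n^2+C\log n/n,
\end{equation}
since this fails with probability at most $n^{-2}$.

Let $W$ be the largest power of two with $W^d\le cD$. If $c$ is small enough, \eqref{eq:D} shows that the network $h$ of Lemma~\ref{lem:fit} has at most $r/2$ units, output weight norm at most $V/4$, and inner weight norms at most $M$. Hence $\bar f+h\in\F(r,V,M)$. For every $f$ we have
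\begin{equation}\label{eq:basic}
\Q_n(f)-\Q_n(f_0)=\|f-f_0\|_n^2-2\langle\epsilon,f-f_0\rangle_n .
\end{equation}
Therefore, if $c_2$ is small,
\[
\Q_n(\bar f+h)-\Q_n(f_0)\le2\|h\|_n^2-2\langle\epsilon,h\rangle_n+3\|\bar f-f_0\|_n^2+C\log n/n\le-c\Delta^2 .
\]
By \eqref{eq:est} and \eqref{eq:basic}, $\langle\epsilon,\hat f-f_0\rangle_n\gtrsim\Delta^2$. Lemma~\ref{lem:noise} now forces $w(\|\hat f-f_0\|_n/\Delta)\gtrsim\Lambda^{-(d+1)/2}$. Since $w(v)\le2v^{1/(d+1)}$ for $v\le1$, the result follows.
\end{proof}

\section{Rate of Convergence}

The first theorem gives the worst-case risk of each tuning.

\begin{thm}\label{thm:rate}
Assume (A1) and (A2). Let $V\ge4$, $1\le M\le\infty$ and $rV^2\le n$, and put
\[
R_n=\frac{\min\{r,\ (nV^2)^{d/(2d+1)},\ M^d\}}{n}+r^{-1-1/d}+M^{-2}.
\]
Then every measurable sieve estimator with this tuning satisfies
\[
R_n(\log n)^{-(d+1)^2}\ \lesssim\ \sup_{f_0\in\B}\E\|\hat f-f_0\|_n^2\ \lesssim\ R_n(\log n)^{d+1}.
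\]
\end{thm}

\begin{proof}
Since $V\le\sqrt n$, we can take $\Lambda=\log n$. The first term of $R_n$ is $D/n$.

For the upper bound, let $\bar f\in\F(r,3,M)$ be given by Proposition~\ref{prop:mak}. By (A1), $\E\|\bar f-f_0\|_n^2\lesssim r^{-1-1/d}+M^{-2}$. Put $\delta=\|\hat f-f_0\|_n$. Combine \eqref{eq:est}, \eqref{eq:fixed}, \eqref{eq:basic} and Lemma~\ref{lem:noise}, using $w(v)\le1+2v$. With probability at least $1-Cn^{-2}$,
\[
\delta^2\lesssim\|\bar f-f_0\|_n^2+\Lambda^{(d+1)/2}(\Delta^2+\Delta\delta)+\log n/n,
\]
and hence $\delta^2\lesssim\|\bar f-f_0\|_n^2+\Lambda^{d+1}\Delta^2$. The exceptional event contributes $O(1/n)$ to the risk, because $\delta\le V+1$.

For the lower bound, we first note that the largest of the three terms of $R_n$ is at least $\rho_n$. Indeed, if $r<n\rho_n$ then $r^{-1-1/d}>\rho_n$, and if $M^d<n\rho_n$ then $M^{-2}>\rho_n$. Otherwise $D\ge n\rho_n$. Let $L=\log(V+3)\lesssim\log n$.

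If $D/n$ is the largest term, then $D\ge n\rho_n\ge n^{1/3}$. Proposition~\ref{prop:over} with $f_0=\bar f=0$ gives the required bound.

If $r^{-1-1/d}$ is the largest term, then $r\le n^{d/(2d+1)}$. Take $f_0=f_W$ with $W=\max\{(rL/c_1)^{1/d},L/c_1\}$. Then $W^d\le\sqrt n/\log^2n$, and Corollary~\ref{cor:emp}(1) with $A=1$ gives $\|\hat f-f_0\|_n^2\gtrsim r^{-1-1/d}L^{-d-1}$.

If $M^{-2}$ is the largest term, then $M\le n^{1/3}$. Take $f_0=g_W$ with $W=ML/c_1$. Corollary~\ref{cor:emp}(2) gives $\|\hat f-f_0\|_n^2\gtrsim(ML)^{-2}$.

Each of these bounds holds with probability at least $1-C/n$, which proves the lower bound in expectation.
\end{proof}

\begin{remark}
Let $V\ge4$ be fixed and $r\asymp(n/\log n)^{d/(2d+1)}$, the width that yields the rate of \citet{chenshen}. Then $L$ is constant. The argument for the second case gives, for any $M$, a worst-case squared error of order at least $(n/\log n)^{-(d+1)/(2d+1)}$. For this tuning, the rate stated in Section~4 of \citet{shen} therefore cannot be improved uniformly over $\B$, even in its logarithm.
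\end{remark}

In Theorem~\ref{thm:rate}, the unfavorable function depends on $n$ and on the tuning. This leaves open the possibility that a data-driven tuning does better at each fixed $f_0$. To exclude it, define
\begin{equation}\label{eq:star}
f_*=\sum_{k\ge2,\ k\text{ even}}\frac{f_{2^k}}{2k^2}+\sum_{k\ge1,\ k\text{ odd}}\frac{g_{2^k}}{2k^2},
\end{equation}
with $f_W$ and $g_W$ as in \eqref{eq:needle}. The coefficients sum to less than one, so $f_*\in\B$.

\begin{thm}\label{thm:oracle}
Assume (A1) and (A2), and let $f_0=f_*$. Each of the following statements holds with probability tending to one.
\begin{itemize}
\item[(1)] Simultaneously for all $r$, $M$ and $V\ge4$ with $rV^2\le n$, every sieve estimator satisfies
\[
\|\hat f-f_*\|_n^2\gtrsim n^{-(d+1)/(2d+1)}(\log n)^{-(d+2)^2}.
\]
\item[(2)] Let $\Lambda_n\ge\log n$ be a given sequence. Simultaneously for all $r$, $M$ and $4\le V\le e^{\Lambda_n}$, every sieve estimator satisfies
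\[
\max\bigl\{\|\hat f-f_*\|_n^2,\ \|\hat f-f_*\|_2^2\bigr\}\gtrsim n^{-(d+1)/(2d+1)}\Lambda_n^{-(d+2)^2}.
\]
\end{itemize}
\end{thm}

\begin{proof}
We first prove (2), writing $\Lambda=\Lambda_n$. Choose an even $k$ and an odd $k'$ such that
\[
W:=2^k\asymp\Lambda^2n^{1/(2d+1)},\qquad W':=2^{k'}\asymp\Lambda^2\rho_n^{-1/2}.
\]
Put $A=1/(2k^2)$ and $A'=1/(2k'^2)$. Both are at least $c\Lambda^{-2}$. By \eqref{eq:star}, $f_*-Af_W\in\mathcal E_W$ and $f_*-A'g_{W'}\in\mathcal E_{W'}$. In both cases the number $L$ of Lemma~\ref{lem:sep} is $O(\Lambda)$, so it is at most $c_1\min(W,W')$. Let
\[
r_0=c\Lambda n\rho_n,\qquad M_0=c\Lambda\rho_n^{-1/2},
\]
with $c$ small. We distinguish three cases.

If $r\le r_0$, then condition (a) of Lemma~\ref{lem:sep} holds for $W$. Every network in the sieve satisfies
\[
\|f-f_*\|_2^2\gtrsim A^2W^{-d-1}\gtrsim\rho_n\Lambda^{-2d-6}.
\]

If $M\le M_0$, then condition (b) holds for $W'$. Every network in the sieve satisfies
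\[
\|f-f_*\|_2^2\gtrsim A'^2W'^{-2}\gtrsim\rho_n\Lambda^{-8}.
\]

If $r>r_0$ and $M>M_0$, then $D\ge n\rho_n$. Proposition~\ref{prop:mak} provides $\bar f\in\F(\lfloor r_0/2\rfloor,3,M_0)$, not depending on the tuning, with $\E\|\bar f-f_*\|_n^2\lesssim\rho_n/\Lambda$. By Markov's inequality, $\|\bar f-f_*\|_n^2\le c_2\rho_n$ with probability tending to one. Proposition~\ref{prop:over} then gives, for all these tunings at once,
\[
\|\hat f-f_*\|_n^2\gtrsim\rho_n\Lambda^{-(d+1)^2}.
\]
Since $\max\{2d+6,8,(d+1)^2\}\le(d+2)^2$, this proves (2).

For (1), take $\Lambda=\log n$. Both $W^d$ and $W'$ are then smaller than $\sqrt n$ by a power of $n$. By Corollary~\ref{cor:emp}, the bounds in the first two cases also hold in $\|\cdot\|_n$ whenever $rV^2\le n$.
\end{proof}

\begin{remark}
The theorem applies to every rule that selects a tuning in the stated range and then fits on the full sample. This includes cross-validation, complexity penalties, and an oracle that knows $f_*$. By Proposition~\ref{prop:bench}, such a rule misses an attainable rate by a factor of at least $n^{d/((2d+1)(2d+2))-o(1)}$. This holds in case (1), and in case (2) when $\Lambda_n=n^{o(1)}$.
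\end{remark}

\begin{remark}
If the regression function may depend on $n$, the restriction $V\ge4$ can be removed. Take $f_0=f_W$ with $W=\Lambda n^{1/(2d+1)}$, and $A=1$. If one of (a)--(c) in Lemma~\ref{lem:sep} holds, that lemma, or Corollary~\ref{cor:emp} in case (1), gives a squared error of order at least $\rho_n\Lambda^{-d-1}$. If none holds, then $D\gtrsim n\rho_n$, whereas $\E\|f_W\|_n^2\lesssim\rho_n\Lambda^{-d-1}$. Proposition~\ref{prop:over} then applies with $\bar f=0$. So both bounds of Theorem~\ref{thm:oracle} hold at $f_W$ with $V>0$ in place of $V\ge4$.
\end{remark}

\section{Discussion}

Under (A1), (A2) and the growth condition $rV^2\le n$, the classical exponent $(d+1)/(2d+1)$ is the best that least squares over a sigmoid sieve can achieve on Barron's class. Theorem~\ref{thm:rate} also shows which tunings achieve it, up to logarithms. The width must be at least $n^{d/(2d+1)}$, and the inner weight bound must be at least $n^{(d+1)/(4d+2)}$. In addition, either the width must stay near its minimum or the output weight bound must stay nearly constant. The last condition controls the variance. The first two control the bias, and larger output weights within this range cannot compensate for their failure.

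Several questions are not settled here. We have not optimized the powers of $\log n$. The lower bounds concern near-global minimizers and Gaussian errors. When $rV^2>n$, we prove the failure of minimaxity only for the larger of the two losses. Finally, our approximation bound deteriorates with $\log V$, so it does not exclude optimal rates when $\log V$ grows like a sufficiently large power of $n$.

\appendix
\section{Appendix}

This appendix records three upper bounds in the forms used above. They follow from standard arguments. The first is the theorem of \citet{makovoz}, with the dependence on $M$ made explicit.

\begin{prop}\label{prop:mak}
For $f_0\in\B$, $1\le r<\infty$ and $1\le M\le\infty$, there is $\bar f\in\F(r,3,M)$ with $\|\bar f-f_0\|_2^2\lesssim r^{-1-1/d}+M^{-2}$.
\end{prop}

\begin{proof}
We may assume that $M\le r$. We may also assume that $r$ is large, since otherwise $\bar f=0$ suffices. The function $f_0$ is an integral, with respect to $|\mu|$, of functions $p(\theta^Tx)$ with $\|\theta\|_1=1$ and $p(v)=\cos(\|\omega\|_1v+\beta)$. For $|v|\le1$,
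\[
p(v)=p(-1)+\int_{-1}^1p'(s)1\{v\ge s\}\,ds .
\]
The right side is Lipschitz on $\R$ with constant $\|\omega\|_1$. Replacing $1\{v\ge s\}$ by $\sigma(M(v-s)/2)$ convolves it with a logistic density of scale $2/M$, and so changes it by at most $C\|\omega\|_1/M$. Thus $f_0$ is uniformly within $C/M$ of
\[
\alpha_0+\int\pm\,\sigma\bigl(M(\theta^Tx-s)/2\bigr)\,d\nu(\pm,\theta,s),
\]
where $|\alpha_0|\le1$ and $\nu$ is a positive measure of mass at most $2$. These units satisfy the inner weight bound $M$.

The parameters $(\pm,\theta,s)$ range over a compact $d$-dimensional set. Partition it into at most $r/2$ cells, each with a fixed sign and diameter $O(r^{-1/d})$. Each unit is an average of shifted halfspace indicators, so two units in the same cell have squared $L^2$ distance $O(r^{-1/d})$. From a cell of mass $v_l>0$, draw $r_l=\lceil rv_l/4\rceil$ independent units according to $\nu$, and give each the weight $v_l/r_l\le4/r$. The resulting network lies in $\F(r,3,M)$ and is unbiased for the function displayed above. Its integrated variance is at most $C\sum_l(v_l^2/r_l)r^{-1/d}\lesssim r^{-1-1/d}$.
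\end{proof}

\begin{prop}\label{prop:ent}
For every design in $\X$ and every $u>0$,
\begin{itemize}
\item[(i)] $H(u,\F(r,V,\infty))\lesssim r\log(e+V/u)$;
\item[(ii)] $H(u,\F(\infty,V,\infty))\lesssim(V/u)^{2d/(d+1)}$;
\item[(iii)] $H(u,\F(\infty,V,M))\lesssim M^d\log^{d+1}(e+MV/u)$ for $M\ge1$;
\item[(iv)] $H(u,\F(\infty,V,\infty))\le n\log(1+2V/u)$.
\end{itemize}
\end{prop}

\begin{proof}
The sigmoid units form a bounded VC-subgraph class, so they have polynomial covering numbers \citep[Theorem~2.6.7 and Lemma~2.6.18]{vdvw}. Covering each unit to accuracy $u/(2V)$, and the output weights to $\ell_1$ accuracy $u/2$, proves (i).

Halfspaces cut out $O(m^d)$ subsets of any $m$ points. By Haussler's packing lemma \citep[Lemma~5.14]{matousek}, their indicators have $v$-covering numbers $O(v^{-2d})$ in $\|\cdot\|_n$ for $v<1$. If a bounded class has covering numbers $O(v^{-p})$, its closed convex hull has entropy $O(v^{-2p/(p+2)})$ \citep[Theorem~2.6.9]{vdvw}. Every sigmoid unit is an average of halfspace indicators, which proves (ii).

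The function $v\mapsto\sigma(Mv)$ is analytic and bounded by $1$ in the strip $|\operatorname{Im}v|\le\pi/(2M)$. Its Chebyshev expansion of degree $k$ therefore has error at most $CMe^{-ck/M}$ on $[-1,1]$. Hence every element of $\F(\infty,V,M)$ is uniformly within $u/2$ of a polynomial of degree $k\lesssim M\log(e+MV/u)$. The volume bound for a ball in a space of dimension $O(k^d)$ proves (iii). The same bound in $\R^n$ proves (iv).
\end{proof}

The last proposition supplies the benchmark \eqref{eq:bench}. The approximation rate behind it is that of cosine networks \citep[cf.][]{sx22}.

\begin{prop}\label{prop:bench}
Under (A1) and (A2), there is an estimator $\tilde f$ with
\[
\sup_{f_0\in\B}\E\bigl[\|\tilde f-f_0\|_n^2+\|\tilde f-f_0\|_2^2\bigr]\lesssim(n/\log n)^{-(d+2)/(2d+2)} .
\]
\end{prop}

\begin{proof}
Multiply $f_0$ by a fixed smooth function that equals $1$ on $\X$ and is supported in $(-\pi,\pi)^d$. The Fourier transform of this cutoff decays rapidly, so the Fourier coefficients of the product satisfy $\sum_k(1+|k|)|c_k|\lesssim1$.

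Let $m=\lceil(n/\log n)^{d/(2d+2)}\rceil$. Keep the $O(m)$ terms with $|k|\le m^{1/d}$, and discard those with $|k|>n$ at a uniform cost of $O(1/n)$. The other coefficients have $\ell_1$ norm $O(m^{-1/d})$. Sampling $m$ of them with probabilities proportional to $|c_k|$ approximates their sum with mean squared error $O(m^{-1-2/d})$. Now take real parts and round the coefficients to multiples of $n^{-2}$. This produces a finite, uniformly bounded class $\mathcal N$, not depending on $f_0$, with
\[
\log|\mathcal N|\lesssim m\log n,\qquad\min_{g\in\mathcal N}\|g-f_0\|_2^2\lesssim m^{-1-2/d}.
\]

Let $\tilde f$ minimize $\Q_n$ over $\mathcal N$. By \eqref{eq:basic} and the Gaussian maximal inequality, $\E\|\tilde f-f_0\|_n^2\lesssim m^{-1-2/d}+m\log n/n$. Bernstein's tail bound for bounded variables and a union bound give
\[
\E\max_{g\in\mathcal N}\Bigl\{\int(g-f_0)^2\,dP-2\|g-f_0\|_n^2\Bigr\}\lesssim m\log n/n .
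\]
The result follows from (A1) and the choice of $m$.
\end{proof}

\end{document}
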